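# Concentration of Contracting System Trajectories under Arbitrarily Dependent Sub-Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove concentration inequalities for nonlinear systems that contract in a time-varying, state-independent metric and are driven by an additive disturbance with arbitrary dependence in time. The only probabilistic hypothesis is that the linear statistics of the disturbance are sub-Gaussian. No martingale, Markov or mixing structure is used, and the Lipschitz constant of the drift does not enter the bounds. With probability $1-\delta$, the deviation from the noise-free trajectory, rescaled by the contraction factor, is at most $\kappa\alpha+\beta\sqrt{2\log(1/\delta)}$, both at a single time and over a finite horizon. Here $\kappa$ is an explicit universal constant and $\alpha,\beta$ are computed from linear systems. For every Gaussian disturbance in dimension at least two, the single-time radius is optimal up to a universal factor when $\delta\le1/6$, and asymptotically exact as $\delta\to0$. If the Gaussian disturbance is confined to a hyperplane, the worst mean-square deviation over nonlinear contracting systems equals the worst over linear ones. A counterexample shows that second moments alone permit no such comparison. The main tool is a convex function of the disturbance that lies between the squared deviation and the energy supplied by the disturbance and its negative.

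## I. Introduction

A common way to certify the safety of a stochastic system is to enclose it, with high probability, in a tube around its noise-free trajectory. Planning can then be done for the deterministic system, with the obstacles enlarged by the tube radius [1].

Contraction theory supplies such tubes. Mean-square bounds for Itô systems go back to [2], and exit probabilities were estimated in [3]. The averaged moment generating function gave radii of order $\sqrt{n+\log(1/\delta)}$ at a single time [4] and along trajectories [5]. Liu, Ma, Yu and Chen [6], whose work is our starting point, extended both results to time-varying rates and metrics. Discrete-time and multiplicative-noise versions appear in [7], [8]. All of these arguments need each noise increment to have zero mean given the past.

Gusts, waves and filtered sensor errors lack this property. They are correlated with the current state, and nonlinear systems can convert such correlation into a systematic drift [9]. For linear systems the difficulty disappears, since the state is a linear statistic of the noise and [10] applies. For nonlinear systems, three kinds of bounds are available.

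- Noise-to-state estimates [11] use the instantaneous size of the disturbance. They diverge as its bandwidth grows at fixed spectral density.
- Estimates that exploit cancellation in time, such as [12] for gradient descent, depend on the Lipschitz constant of the drift.
- Concentration inequalities for fractional Gaussian noise [13], [14] control fluctuations about a mean. They do not bound the offset from the nominal trajectory.

We show that contraction alone removes the difficulty. If the linear statistics of an additive disturbance are sub-Gaussian, then every system that contracts in the sense of [6] obeys the worst-case bound for linear systems, up to a universal factor on the term that does not depend on $\delta$. Theorem 1 proves this at a single time, and Theorems 4 and 5 prove it for trajectories. Theorem 2 gives matching single-time lower bounds for each Gaussian disturbance when $n\ge2$. Theorem 3 shows that, under a second-moment hypothesis alone, nonlinear systems can be worse than linear ones by an arbitrarily large factor.

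The main new step is Lemma 2. The squared deviation is not a convex function of the disturbance, but it has a convex majorant whose Gaussian mean we can bound. This connects contraction theory to the sub-Gaussian comparison theorem of Talagrand [15], in the convex-order form obtained by van Handel [16] from work of J. Liu [17].

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_M^2=x^{\mathsf T}Mx$. The orthogonal and rotation groups are $O(n)$ and $SO(n)$. A map is *nonexpansive* if it is 1-Lipschitz. The letter $G$ denotes a standard Gaussian vector.

## II. Problem Formulation and Preliminaries

Consider, on $[0,T]$, the system

$$dX_t=f(X_t,t)\,dt+dN_t,\qquad X_0=x_0\in\mathbb R^n,\tag{1}$$

and its associated deterministic trajectory

$$\dot x_t=f(x_t,t).\tag{2}$$

Feedback laws and deterministic inputs are absorbed into $f$. The accumulated disturbance $N$ is a continuous process with $N_0=0$. The drift is piecewise continuous in $t$ and Lipschitz in $x$, uniformly in $t$. Thus (1), read as an integral equation, has a unique solution for every path of $N$. Integrals of piecewise $C^1$ functions against $dN$ are Riemann–Stieltjes integrals.

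**Assumption 1.** There is a positive semidefinite quadratic form $\mathcal Q$ such that, for every deterministic piecewise $C^1$ function $h:[0,T]\to\mathbb R^n$,

$$\mathbb E\exp\Big(\int_0^T\langle h_t,dN_t\rangle\Big)\le e^{\mathcal Q(h)/2}.$$

An integrable positive semidefinite matrix function $\Sigma_t$ is a *white envelope* if $\mathcal Q(h)\le\int_0^Th_t^{\mathsf T}\Sigma_th_t\,dt$. Assumption 1 covers the following models.

1. *Itô noise.* If $dN_t=g_t(X_t)dW_t$ with $g_tg_t^{\mathsf T}\preceq\sigma^2I$, the exponential supermartingale gives the envelope $\sigma^2I$. This is the setting of [6].
2. *Filtered noise.* Passing the preceding noise through a stable, strictly proper linear filter of $H_\infty$ norm $\gamma$ gives the envelope $\gamma^2\sigma^2I$.
3. *Gaussian noise.* For any continuous centered Gaussian $N$, take $\mathcal Q$ to be the variance. If $dN_t=w_tdt$ and $w$ is stationary with spectral density at most $\sigma^2I$, then $\sigma^2I$ is an envelope.
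4. *Random-phase waves.* Let $n=1$ and $dN_t=\sum_{j=1}^mA_j\cos(2\pi jt/P+\phi_j)\,dt$, with independent uniform phases and $P\ge T$. The inequality $\mathbb Ee^{s\cos\phi_j}\le e^{s^2/4}$ and Bessel's inequality give the envelope $\frac P4\max_jA_j^2$.

**Assumption 2.** There are a continuous rate $c_t\in\mathbb R$ and a $C^1$ symmetric positive definite metric $M_t$ such that, for all $t,x,x'$ and $v=x-x'$,

$$2v^{\mathsf T}M_t\big(f(x,t)-f(x',t)\big)+v^{\mathsf T}\dot M_tv\le2c_t\,v^{\mathsf T}M_tv.\tag{3}$$

For differentiable $f$, this is the contraction condition of [6]. Put $\psi_t=\int_0^tc_s\,ds$ and $R_t=e^{-\psi_t}M_t^{1/2}$.

**Definition 1** (Linear response coefficients). Define

$$\alpha_t^2=\sup_{v^1,\dots,v^n}\sum_{i=1}^n\mathcal Q(1_{[0,t]}Rv^i),\qquad \beta_t^2=\sup_v\mathcal Q(1_{[0,t]}Rv).$$

The first supremum is over step functions $v^1_s,\dots,v^n_s$ that are orthonormal at every $s$. The second is over step functions with $\|v_s\|\le1$.

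Both coefficients are nondecreasing in $t$. For $\alpha_t$, extend a frame beyond $t$ with both signs and average. By convexity of $\mathcal Q$, unit vectors suffice in the definition of $\beta_t$, so $\beta_t\le\alpha_t\le\sqrt n\,\beta_t$. We assume $\alpha_T<\infty$. With a white envelope,

$$\alpha_t^2\le\Theta_t:=\int_0^t\operatorname{tr}(R_s\Sigma_sR_s)\,ds,\qquad \beta_t^2\le\Psi_t:=\int_0^t\|R_s\Sigma_sR_s\|\,ds.\tag{4}$$

We have $\Theta_t\le n\Psi_t$. For $\Sigma_t=\sigma^2I$, the function $\Psi_t$ is the one used in [6].

**Problem 1.** Using only $\mathcal Q$, $M$ and $c$, find a tight radius $r_{\delta,t}$ with $\mathbb P(\|X_t-x_t\|_{M_t}\le r_{\delta,t})\ge1-\delta$.

**Problem 2.** Using the same data, find $\bar r_{\delta,t}$ with $\mathbb P(\|X_t-x_t\|_{M_t}\le\bar r_{\delta,t}\ \forall t\le T)\ge1-\delta$.

One cannot proceed by conditioning on the past. In the fourth model, for instance, any initial segment of the disturbance determines its entire future.

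## III. Concentration of the State at a Single Time

We first reduce (1) to an iteration of nonexpansive maps and study the energy supplied to that iteration. We then solve Problem 1 and examine tightness.

### A. The Supply Function

Following the rescaling in [4], [6], let $Y_t=R_t(X_t-x_t)$ and $\eta_t=\int_0^tR_s\,dN_s$. Then $\|X_t-x_t\|_{M_t}=e^{\psi_t}\|Y_t\|$ and $dY_t=\tilde f(Y_t,t)dt+d\eta_t$, where

$$\tilde f(y,t)=\dot R_tR_t^{-1}y+R_t\big(f(x_t+R_t^{-1}y,t)-f(x_t,t)\big).$$

Clearly $\tilde f(0,t)=0$. Since $\frac d{dt}R_t^2=e^{-2\psi_t}(\dot M_t-2c_tM_t)$, condition (3) is equivalent to

$$\langle\tilde f(y,t)-\tilde f(y',t),y-y'\rangle\le0.\tag{5}$$

Fix a grid $0=t_0<\dots<t_K=t$. Let $F_k$ be the flow of $\tilde f$ from $t_{k-1}$ to $t_k$. By (5), $F_k$ is nonexpansive, and $F_k(0)=0$. For $z=(z_1,\dots,z_K)\in\mathbb R^{nK}$, define

$$y_0(z)=0,\qquad p_k(z)=F_k(y_{k-1}(z)),\qquad y_k(z)=p_k(z)+z_k.\tag{6}$$

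Let $\xi_k=\eta_{t_k}-\eta_{t_{k-1}}$.

**Lemma 1.** For every path of $N$, $\max_k\|Y_{t_k}-y_k(\xi)\|\to0$ as the mesh of the grid tends to zero.

*Proof.* Let $L$ be a Lipschitz constant of $\tilde f$, and let $\omega$ be the largest oscillation of $\eta$ on a grid interval. Gronwall's inequality gives

$$\|Y_{t_k}-F_k(Y_{t_{k-1}})-\xi_k\|\le\omega\big(e^{L(t_k-t_{k-1})}-1\big).$$

Nonexpansive maps do not amplify these errors. The total error is therefore at most $\omega LTe^{LT}$, which tends to zero. ∎

Identify $v\in\mathbb R^{nK}$ with a step function on the grid, and define $C\succeq0$ by $v^{\mathsf T}Cv=\mathcal Q(1_{[0,t]}Rv)$. Assumption 1 gives

$$\mathbb Ee^{\langle v,\xi\rangle}\le e^{v^{\mathsf T}Cv/2}.\tag{7}$$

For $Z\sim\mathcal N(0,C)$, set

$$a^2=\max_{O_k\in O(n)}\mathbb E\Big\|\sum_kO_kZ_k\Big\|^2,\qquad b^2=\max_{\|v_k\|\le1}v^{\mathsf T}Cv.\tag{8}$$

Then $a\le\alpha_t$ and $b\le\beta_t$. The lemmas below apply to any nonexpansive maps $F_k$ that fix the origin.

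**Definition 2** (Supply function). Let $U_j(z)=2p_j(z)+z_j$. Define

$$S_k(z,z')=\sum_{j\le k}\langle U_j(z)-U_j(z'),z_j-z'_j\rangle,\qquad S_k(z)=S_k(z,0).$$

This is the incremental supply of passivity theory for the input $z$ and the output $U$. Its first two properties below are standard. The fourth is the basis of this paper.

**Lemma 2.** For every $k$ and all $z,z'$:

1. $\|y_k(z)-y_k(z')\|\le\sum_{j\le k}\|z_j-z'_j\|$.
2. $\|y_k(z)-y_k(z')\|^2\le S_k(z,z')$.
3. $S_k(z,z')\le S_k(z,-z)+S_k(z',-z')$.
4. There is a convex function $\Gamma_k$ on $\mathbb R^{nK}$ such that

$$\|y_k(z)\|^2\le\Gamma_k(z)\le B_k(z):=6S_k(z)+3S_k(-z).\tag{9}$$

*Proof.* Write $\Delta$ for the difference between the values at $z$ and $z'$. We have $\|\Delta p_j\|\le\|\Delta y_{j-1}\|$, which gives item 1 by induction. Also,

$$\|\Delta y_j\|^2=\|\Delta p_j\|^2+\langle\Delta U_j,\Delta z_j\rangle\le\|\Delta y_{j-1}\|^2+\langle\Delta U_j,\Delta z_j\rangle.$$

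Summing gives item 2. In particular, $S_k\ge0$.

Comparing the coefficients of $U_j(\pm z)$ and $U_j(\pm z')$ gives the parallelogram identity

$$S_k(z,z')+S_k(z,-z')+S_k(-z,z')+S_k(-z,-z')=S_k(z,-z)+S_k(z',-z').$$

This identity requires no linearity of $U$. All its terms are nonnegative, so item 3 follows.

For item 4, let $\bar z=\sum_i\theta_iz^i$ be a finite convex combination. Then

$$\sum_i\theta_iS_k(z^i,\bar z)=\frac12\sum_{i,l}\theta_i\theta_lS_k(z^i,z^l)\le\sum_i\theta_iS_k(z^i,-z^i).\tag{10}$$

The equality holds because both of its sides equal $\sum_i\theta_i\sum_{j\le k}\langle U_j(z^i),z^i_j-\bar z_j\rangle$. The inequality is item 3.

By item 2 and the inequality $\|u+v\|^2\le\frac32\|u\|^2+3\|v\|^2$,

$$\|y_k(\bar z)\|^2\le\tfrac32S_k(z^i,\bar z)+3S_k(z^i).$$

Average over $i$, apply (10), and use $S_k(z,-z)=2S_k(z)+2S_k(-z)$. This yields

$$\|y_k(\bar z)\|^2\le\sum_i\theta_iB_k(z^i).$$

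Define $\Gamma_k(\bar z)$ as the infimum of the right side over all finite convex combinations equal to $\bar z$. This function is convex and satisfies (9). ∎

The Gaussian mean of the supply can be computed by integration by parts, known for coloured noise as the Furutsu–Novikov formula. It turns out to be largest for a lossless linear system.

**Lemma 3.** If $Z\sim\mathcal N(0,C)$, then $\mathbb ES_K(Z)\le a^2$.

*Proof.* Mollifying $F_k$ and subtracting its value at zero gives smooth nonexpansive maps that fix zero and converge uniformly to $F_k$. By dominated convergence, we may assume that each $F_k$ is smooth.

Let $A_k=DF_k(y_{k-1}(Z))$, so that $\|A_k\|\le1$. The Jacobian $DU(Z)$ is block lower triangular. Its diagonal blocks are $I$, and its $(k,j)$ block is $2A_k\cdots A_{j+1}$ for $j<k$. With $C_{jk}=\mathbb EZ_jZ_k^{\mathsf T}$, Gaussian integration by parts gives

$$\mathbb ES_K(Z)=\mathbb E\operatorname{tr}(DU(Z)C)=\mathbb E\Big[\operatorname{tr}C+2\sum_{j<k}\operatorname{tr}(A_k\cdots A_{j+1}C_{jk})\Big].$$

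The bracket is affine in each $A_k$ separately, and the operator-norm unit ball is the convex hull of $O(n)$. The bracket is therefore bounded by its maximum over deterministic orthogonal matrices $A_k$. For such matrices it equals $\mathbb E\|\sum_jO_jZ_j\|^2$, where $O_j=A_K\cdots A_{j+1}$ and $O_K=I$. This is at most $a^2$. ∎

### B. From Gaussian to Sub-Gaussian Disturbances

We need a comparison with a Gaussian vector that remains valid after conditioning on a rare event.

**Lemma 4.** Let $\zeta\in\mathbb R^d$ satisfy $\mathbb Ee^{\langle\lambda,\zeta\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda$. Let $A$ be an event of positive probability, and write $\mathbb E_A=\mathbb E[\,\cdot\mid A]$. On $A$ there is a decomposition $\zeta=\zeta'+h$ such that

$$\mathbb E_A\|h\|^2\le2\log\frac1{\mathbb P(A)},\qquad \mathbb E_A\varphi(\zeta')\le\mathbb E\varphi(2\sqrt2\,G)\tag{11}$$

for every convex $\varphi:\mathbb R^d\to[0,\infty)$.

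For $\mathbb P(A)=1$, this is the theorem of [16], with the constant obtained by a Bayesian argument in [18]. In that case the constant has been improved to $\pi/\sqrt2$ [19]. Our proof is also Bayesian, and Step 3 is a weighted form of Zadik's area identity [20]. The additional point is the exact cost $2\log(1/\mathbb P(A))$ of conditioning.

*Proof.* Put $H=\log(1/\mathbb P(A))$. Throughout the proof, work under $\mathbb P(\cdot\mid A)$ and write $\|\cdot\|_2$ for the $L^2$ norm. Under this measure,

$$\mathbb Ee^{\langle\lambda,\zeta\rangle}\le e^{H+\|\lambda\|^2/2}.\tag{12}$$

*Step 1: duality.* Let $\mathcal K$ be the set of random vectors that satisfy the second condition in (11). It is nonempty, convex and bounded in $L^2$, and it is closed by Fatou's lemma. We claim that, for every $V\in L^2$,

$$\mathbb E\langle\zeta,V\rangle\le\sqrt{2H}\,\|V\|_2+\sup_{\chi\in\mathcal K}\mathbb E\langle\chi,V\rangle.\tag{13}$$

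Granting this, let $\zeta'$ be the projection of $\zeta$ onto $\mathcal K$, and take $V=h=\zeta-\zeta'$. The supremum is attained at $\zeta'$. Hence $\|h\|_2^2\le\sqrt{2H}\|h\|_2$, as required.

By density, it suffices to prove (13) when $V=u_\iota$, where $u_1,\dots,u_\ell$ are distinct vectors and the random index $\iota$ has probabilities $\pi_i>0$.

*Step 2: observing $V$ in Gaussian noise.* Observe the process $tV+W_t$, where $W$ is an independent Brownian motion. Let $\pi(t)$ be the posterior law of $\iota$ at time $t$, and put $\mu_i=\mathbb E[\zeta\mid\iota=i]$. The processes

$$m_t=\sum_i\pi_i(t)\mu_i,\qquad\hat V_t=\sum_i\pi_i(t)u_i$$

are bounded continuous martingales with limits $\mu_\iota$ and $V$. Set

$$\varepsilon(t)=\mathbb E\|V-\hat V_t\|^2,\qquad\mathcal J=\int_0^\infty\varepsilon(s^2)\,ds.$$

By (12) and two applications of Jensen's inequality,

$$H+\tfrac12\|\lambda\|^2\ge\log\sum_i\pi_ie^{\langle\lambda,\mu_i\rangle}\ge\langle\lambda,m_t\rangle-\mathrm{KL}(\pi(t)\,\|\,\pi).$$

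Take $\lambda=m_t$. The I-MMSE formula [21] states that $\mathbb E\,\mathrm{KL}(\pi(t)\,\|\,\pi)=\frac12\int_0^t\varepsilon(s)\,ds$. Therefore

$$\mathbb E\|m_t\|^2\le2H+\int_0^t\varepsilon(s)\,ds.$$

The left side is continuous and nondecreasing in $t$. Define the deterministic time $\tau=\sup\{t:\mathbb E\|m_t\|^2\le2H\}\in[0,\infty]$, and let $\tilde m_t=m_{t\vee\tau}-m_\tau$. Orthogonality of martingale increments gives

$$\|m_\tau\|_2^2\le2H,\qquad\mathbb E\|\tilde m_t\|^2\le\int_0^t\varepsilon(s)\,ds.$$

Let $[\,\cdot\,]$ denote quadratic variation summed over coordinates. By Tonelli's theorem,

$$\mathbb E\int_0^\infty t^{-1/2}d[\tilde m]_t=\frac12\int_0^\infty t^{-3/2}\,\mathbb E\|\tilde m_t\|^2dt\le\int_0^\infty t^{-1/2}\varepsilon(t)\,dt=2\mathcal J,$$

$$\mathbb E\int_0^\infty t^{1/2}d[\hat V]_t=\frac12\int_0^\infty t^{-1/2}\varepsilon(t)\,dt=\mathcal J.$$

The Kunita–Watanabe inequality now gives $\mathbb E\langle\tilde m_\infty,V\rangle\le\sqrt2\,\mathcal J$. Consequently,

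$$\mathbb E\langle\zeta,V\rangle=\mathbb E\langle m_\tau+\tilde m_\infty,V\rangle\le\sqrt{2H}\,\|V\|_2+\sqrt2\,\mathcal J.\tag{14}$$

*Step 3: bounding $\mathcal J$.* Take $G$ independent of $V$. For $\gamma\in\mathbb R^\ell$, define

$$\mathcal W(\gamma)=\mathbb E\max_i\big(\langle G,u_i\rangle-\gamma_i\big)+\sum_i\pi_i\gamma_i.$$

Adding a common constant to the $\gamma_i$ does not change $\mathcal W$, and $\mathcal W(\gamma)\ge\sum_i\pi_i(\gamma_i-\min_l\gamma_l)$. Hence $\mathcal W$ has a minimizer $\gamma$, which we fix.

The maximizing index $i(G)$ is almost surely unique. Differentiating $\mathcal W$ at its minimizer gives $\mathbb P(i(G)=i)=\pi_i$, and so $\mathcal W(\gamma)=\mathbb E\langle G,u_{i(G)}\rangle$. On $\{\iota=i\}$, set $\chi=2\sqrt2\,\mathbb E[G\mid i(G)=i]$. Jensen's inequality shows that $\chi\in\mathcal K$, and

$$\mathbb E\langle\chi,V\rangle=2\sqrt2\,\mathcal W(\gamma).\tag{15}$$

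Finally, consider

$$\Phi(s)=\max_i\Big\{\langle G,u_i-V\rangle-\frac s2\|u_i-V\|^2-\gamma_i+\gamma_\iota\Big\}\ge0.$$

This function is piecewise affine in $s$, with slope $-\frac12\|u^*(s)-V\|^2$, where $u^*(s)$ is the maximizer. The same point maximizes $\langle sV+G,u_i\rangle-\frac s2\|u_i\|^2-\gamma_i$. It is thus an estimator of $V$ based on $sV+G$, and $\mathbb E\|u^*(s)-V\|^2\ge\varepsilon(s^2)$.

Integrating the slope gives $\mathcal J\le2\mathbb E\Phi(0)=2\mathcal W(\gamma)$. Together with (14) and (15), this proves (13). ∎

Conditioning on the failure event, as in Marton's transportation method [22], turns Lemma 4 into a tail bound.

**Lemma 5.** Let $\mathcal I\subset\{1,\dots,K\}$ be nonempty. Put $\rho(z)=\max_{k\in\mathcal I}\|y_k(z)\|$ and $\Gamma=\max_{k\in\mathcal I}\Gamma_k$. If $\xi$ satisfies (7) and $Z\sim\mathcal N(0,C)$, then each of the following inequalities holds with probability at least $1-\delta$:

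$$\rho(\xi)\le\big(\mathbb E\Gamma(2\sqrt2Z)\big)^{1/2}+b\sqrt{2\log(1/\delta)},\tag{16}$$

$$\rho(Z)\le\mathbb E\rho(Z)+b\sqrt{2\log(1/\delta)}.\tag{17}$$

*Proof.* For every $h$,

$$\sum_j\|(C^{1/2}h)_j\|=\max_{\|v_j\|\le1}\langle C^{1/2}v,h\rangle\le b\|h\|.$$

By Lemma 2, the map $g\mapsto\rho(C^{1/2}g)$ is therefore $b$-Lipschitz. Thus (17) is the Gaussian concentration inequality.

By (7), $\xi$ lies almost surely in the range of $C$. Hence $\xi=C^{1/2}\zeta$, where $\zeta=(C^{1/2})^\dagger\xi$ satisfies the hypothesis of Lemma 4. Let $r$ be the right side of (16), and suppose that $A=\{\rho(\xi)>r\}$ has probability greater than $\delta$. Since $\rho^2\le\Gamma$ and $\Gamma$ is convex, Lemma 4 gives

$$r<\mathbb E_A\rho(\xi)\le\big(\mathbb E_A\Gamma(C^{1/2}\zeta')\big)^{1/2}+b\,\mathbb E_A\|h\|\le r.$$

This is a contradiction. ∎

We can now solve Problem 1.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For every $t\le T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

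$$\|X_t-x_t\|_{M_t}\le e^{\psi_t}\Big(\kappa\alpha_t+\beta_t\sqrt{2\log(1/\delta)}\Big),\qquad\kappa=6\sqrt2.\tag{18}$$

If $N$ is Gaussian, then (18) holds with $\kappa=1$, and

$$\mathbb E\|X_t-x_t\|_{M_t}^2\le e^{2\psi_t}\alpha_t^2.\tag{19}$$

*Proof.* Fix a grid of $[0,t]$ and take $\mathcal I=\{K\}$. Use (9), the symmetry of $Z$, and Lemma 3 with covariance $8C$. They give $\mathbb E\Gamma_K(2\sqrt2Z)\le72a^2$. By (16), with probability at least $1-\delta$,

$$\|y_K(\xi)\|\le6\sqrt2\,\alpha_t+\beta_t\sqrt{2\log(1/\delta)}.$$

If $N$ is Gaussian, we may replace $\mathcal Q$ by the variance, which can only decrease $\alpha_t$ and $\beta_t$. Then $\xi\sim\mathcal N(0,C)$. Lemmas 2 and 3 give $\mathbb E\|y_K(\xi)\|^2\le a^2$, and (17) gives the bound with $\kappa=1$.

Let the mesh tend to zero. Lemma 1 and Fatou's lemma transfer all three estimates to $Y_t$. ∎

With a white envelope, the radius is at most

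$$e^{\psi_t}\sqrt{\Psi_t}\,\Big(\kappa\sqrt n+\sqrt{2\log(1/\delta)}\Big).$$

This has the order of the Itô bound in [6], which retains the better constant in the Itô case. The proof also applies directly to the discrete-time system (6) with jointly sub-Gaussian increments.

### C. Tightness and the Role of Sub-Gaussianity

The next result shows that $\alpha_t$ and $\beta_t$ are the correct coefficients for each individual Gaussian disturbance. For a scalar standard Gaussian $G$, define $z_\delta$ by $\mathbb P(|G|>z_\delta)=\delta$.

**Theorem 2.** Let $n\ge2$, let $N$ be centered Gaussian with variance form $\mathcal Q$, and fix $M$, $c$ and $t$. Let $\mathcal F$ be the class of drifts satisfying Assumption 2, and let $\mathcal L\subset\mathcal F$ consist of the linear time-varying ones.

1. The mean-square deviations satisfy
$$\Big(1-\frac1n\Big)e^{2\psi_t}\alpha_t^2\le\sup_{\mathcal L}\mathbb E\|X_t-x_t\|_{M_t}^2\le\sup_{\mathcal F}\mathbb E\|X_t-x_t\|_{M_t}^2\le e^{2\psi_t}\alpha_t^2.$$
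2. If $N$ takes values in a fixed hyperplane, both suprema equal $e^{2\psi_t}\alpha_t^2$.
3. If $\delta\le1/6$, any radius valid at level $1-\delta$ for all drifts in $\mathcal L$ is at least $e^{\psi_t}\max\{\alpha_t/3,\ \beta_tz_\delta\}$.

*Proof.* The upper bound is (19). For the lower bounds, let $O_s\in SO(n)$ be continuous and piecewise $C^1$, and take

$$f(x,s)=R_s^{-1}\big(\dot O_s^{\mathsf T}O_sR_s-\dot R_s\big)x.$$

Then $\tilde f(y,s)=\dot O_s^{\mathsf T}O_sy$. This matrix is skew-symmetric, so (5) holds and $f\in\mathcal L$. Moreover,

$$O_tY_t=\int_0^tO_s\,d\eta_s.$$

We may also allow $O$ to have finitely many jumps. Since $SO(n)$ is connected, each jump can be bridged on a short interval by a path of bounded length. As these intervals shrink, the integrals converge pathwise by continuity of $\eta$. Being Gaussian, they also converge in $L^2$.

Given a frame as in Definition 1, let $O_s$ have rows $(v^i_s)^{\mathsf T}$. Then

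$$\mathbb E\Big\|\int_0^tO_s\,d\eta_s\Big\|^2=\sum_i\mathcal Q(1_{[0,t]}Rv^i).$$

Choose the row that contributes least to this sum, and reverse its sign wherever $\det O_s=-1$. The new path lies in $SO(n)$ and retains at least a fraction $1-1/n$ of the sum. This proves item 1.

Suppose that $N$ lies in a hyperplane $E$. Wherever $\det O_s=-1$, multiply $O_s$ on the right by the reflection across $R_sE$ instead. This corrects the determinant and leaves the integral unchanged, proving item 2.

For item 3, a centered Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. If $Y\ne0$, the Paley–Zygmund inequality gives

$$\mathbb P\big(\|Y\|^2>\tfrac14\mathbb E\|Y\|^2\big)\ge\tfrac3{16}>\delta.$$

By item 1, the radius is at least $e^{\psi_t}\alpha_t/(2\sqrt2)\ge e^{\psi_t}\alpha_t/3$. Finally, any unit-valued step function $v$ is the first row of an $SO(n)$-valued step function. The first coordinate of the resulting integral is Gaussian with variance $\mathcal Q(1_{[0,t]}Rv)$. This gives the bound $e^{\psi_t}\beta_tz_\delta$. ∎

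Since $z_\delta\sim\sqrt{2\log(1/\delta)}$, the radius (18) is asymptotically exact in this setting as $\delta\to0$. It is optimal up to a universal factor for all $\delta\le1/6$. The hyperplane condition holds, for example, when a force disturbs only the velocities of a mechanical system.

For linear systems, (19) needs only a bound on the variance of the disturbance. For nonlinear systems, such a bound is insufficient.

**Theorem 3.** For every integer $m\ge1$ there are a dimension $n$, a Lipschitz drift satisfying (3) with $M=I$ and $c=0$, and a centered disturbance $dN_t=w_tdt$ on $[0,1]$ such that $\|w_t\|=1$,

$$\operatorname{Var}\int_0^1\langle h_t,dN_t\rangle\le\frac1{nm}\int_0^1\|h_t\|^2dt\quad\text{for all }h,\tag{20}$$

and, starting from $x_0=0$, $\|X_1-x_1\|=1-e^{-1}$ almost surely. Every linear drift with the same $M$ and $c$ gives $\mathbb E\|X_1-x_1\|^2\le1/m$.

*Proof.* Put $\tau=(1+4\pi^2m^2)^{-1}$. Choose an odd prime $p>m$ with $\epsilon:=p^{-1/2}\le\tau/2$, and identify $\mathbb R^n$ with $\mathbb C^p$, where $n=2p$. We use the mutually unbiased bases [23]

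$$u_{j,l}(x)=p^{-1/2}e^{2\pi\mathrm i(jx^2+lx)/p},\qquad1\le j\le m,\quad l,x\in\mathbb Z_p.$$

For fixed $j$ these vectors form an orthonormal basis. For different $j$, their inner products are Gauss sums of modulus $\epsilon$.

Choose $j$, $l$ and a phase $\phi$ independently and uniformly, and set $w_t=e^{\mathrm i(\phi+2\pi jt)}u_{j,l}$. The variance in (20) equals

$$\frac1{2pm}\sum_{j=1}^m\Big\|\int_0^1h_te^{-2\pi\mathrm ijt}dt\Big\|^2,$$

so (20) follows from Bessel's inequality. For a linear drift, the transition matrices have norm at most one. Applying (20) to each of their $n$ rows proves the last assertion.

On the complex line $\mathbb Cu_{j,l}$, define $F(y)=(1-\tau+2\pi\mathrm ij\tau)y$. The multiplier has squared modulus at most $1-\tau$. If $y$ and $y'$ lie on different lines, then

$$\|F(y)-F(y')\|^2\le(1-\tau)(1+\epsilon)(\|y\|^2+\|y'\|^2)\le(1-\epsilon)(\|y\|^2+\|y'\|^2)\le\|y-y'\|^2.$$

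Thus $F$ is nonexpansive on the union of the lines. Kirszbraun's theorem extends it to a nonexpansive map of $\mathbb R^n$. The drift $f(y)=(F(y)-y)/\tau$ is Lipschitz and satisfies (3). Substitution shows that $x_t=0$ and $X_t=(1-e^{-t})w_t$. ∎

In this example the direction of the state reveals the frequency of the disturbance, and the drift resonates with it. Theorem 1 shows that sub-Gaussianity limits every such mechanism to a universal factor.

## IV. Concentration of Entire Trajectories

We now turn to Problem 2. The disturbance has no martingale structure, but the function $\max_k\Gamma_k$ is convex. We can therefore replace the disturbance by one with independent increments before applying a maximal inequality.

### A. Comparison-Based Concentration Inequality

A white envelope provides such a replacement directly. In general, one is provided by the little Grothendieck inequality for the orthogonal group, due to Bandeira, Kennedy and Singer [24]. We include their rounding argument with a simple constant.

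**Lemma 6.** With $a$ as in (8), there is a block-diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_K)\succeq C$ with $\operatorname{tr}D\le3a^2$.

*Proof.* By semidefinite duality, the minimum of $\operatorname{tr}D$ equals the maximum of $\operatorname{tr}(CP)$ over $P\succeq0$ with identity diagonal blocks. Write an optimizer as $P=VV^{\mathsf T}$. Its block rows $V_k$ satisfy $V_kV_k^{\mathsf T}=I$.

Let $\Xi$ be an $nK\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $O_k$ be the orthogonal polar factor of $V_k\Xi$, and stack these factors into a matrix $O$. Let $s$ be a uniformly chosen singular value of $V_k\Xi$, and put $\nu=\mathbb Es$. Since $\mathbb Es^2=1$ and $\mathbb Es^4=2+1/n\le3$, Hölder's inequality gives $\nu^2\ge1/3$.

Rotational invariance gives $\mathbb E[O_k\Xi^{\mathsf T}]=\nu V_k$, and $\mathbb E\Xi\Xi^{\mathsf T}=I$. Hence

$$\mathbb EOO^{\mathsf T}-\nu^2P=\mathbb E(O-\nu V\Xi)(O-\nu V\Xi)^{\mathsf T}\succeq0.$$

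It follows that $\nu^2\operatorname{tr}(CP)\le\mathbb E\operatorname{tr}(COO^{\mathsf T})\le a^2$. ∎

**Theorem 4.** Suppose that Assumptions 1 and 2 hold. Set $\bar\alpha_t=3\alpha_t$. If a white envelope is given, one may instead set $\bar\alpha_t=\sqrt{\Theta_t}+\sqrt{\Psi_t}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\|X_t-x_t\|_{M_t}\le e^{\psi_t}\Big(\bar\kappa\bar\alpha_T+\beta_T\sqrt{2\log(1/\delta)}\Big)\quad\text{for all }t\le T,\tag{21}$$

where $\bar\kappa=6\sqrt2$. If $N$ is Gaussian, one may take $\bar\kappa=3$.

*Proof.* Fix a grid of $[0,T]$, take $\mathcal I=\{1,\dots,K\}$, and let $\Gamma=\max_k\Gamma_k$. Choose $D$ by Lemma 6. For the white-envelope version, choose $D_k=\int_{t_{k-1}}^{t_k}R_s\Sigma_sR_s\,ds$ instead. Put $\theta=\operatorname{tr}D$ and $\vartheta=\sum_k\|D_k\|\le\theta$. In both cases,

$$C\preceq D,\qquad\theta+2\sqrt{\theta\vartheta}\le\bar\alpha_T^2.$$

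Let $Z'\sim\mathcal N(0,D)$. It has the law of $Z$ plus an independent centered Gaussian vector. Jensen's inequality and (9) give

$$\mathbb E\Gamma(Z)\le\mathbb E\Gamma(Z')\le\mathbb E\max_kB_k(Z').$$

Expanding the supply function,

$$B_k(Z')=9\sum_{j\le k}\|Z'_j\|^2+L_k,\qquad L_k=\sum_{j\le k}\langle12p_j(Z')-6p_j(-Z'),Z'_j\rangle.$$

The blocks of $Z'$ are independent, and $p_j$ depends only on earlier blocks. Hence $L$ is a martingale with $L_0=0$, and

$$\mathbb E\|p_j(\pm Z')\|^2\le\mathbb ES_{j-1}(\pm Z')\le\theta.$$

It follows that $\mathbb EL_K^2\le18^2\theta\vartheta$.

Let $L^*=\max_{0\le k\le K}L_k$. Integrating Doob's inequality $u\,\mathbb P(L^*\ge u)\le\mathbb E[L_K;L^*\ge u]$ over $u>0$ gives $\mathbb E(L^*-L_K)^2\le\mathbb EL_K^2$. Therefore $\mathbb EL^*\le18\sqrt{\theta\vartheta}$, and

$$\mathbb E\Gamma(Z)\le9\big(\theta+2\sqrt{\theta\vartheta}\big)\le9\bar\alpha_T^2.$$

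The same calculation with $8C$ and $8D$ gives $\mathbb E\Gamma(2\sqrt2Z)\le72\bar\alpha_T^2$.

Apply (16), or (17) in the Gaussian case with $\mathcal Q$ replaced by the variance. This yields

$$\mathbb P\Big(\max_k\|y_k(\xi)\|>\bar\kappa\bar\alpha_T+\beta_T\sqrt{2\log(1/\delta)}\Big)\le\delta.\tag{22}$$

By Lemma 1 and continuity of $Y$, the maximum converges pathwise to $\sup_{t\le T}\|Y_t\|$ as the mesh vanishes. Fatou's lemma completes the proof. ∎

### B. Improvement under Strong or Local Contraction

For strongly contracting systems, (21) is wide at early times. As in [5], [6], we address this by splitting the horizon. We also show that contraction is needed only near the resulting tube.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold. Let $0=T_0<\dots<T_J=T$ and $\delta\in(0,1)$. With the constants of Theorem 4, define

$$r_j=\bar\kappa\bar\alpha_{T_j}+\beta_{T_j}\sqrt{2\log(J/\delta)},\qquad\bar r_{\delta,t}=e^{\psi_t}r_j\quad\text{for }t\in(T_{j-1},T_j],$$

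and $\bar r_{\delta,0}=r_1$. Then

$$\mathbb P\big(\|X_t-x_t\|_{M_t}\le\bar r_{\delta,t}\ \ \forall t\le T\big)\ge1-\delta.$$

The conclusion remains true if, for some $\epsilon>0$, (3) is assumed only for points $x,x'$ within $M_t$-distance $\bar r_{\delta,t}+\epsilon$ of $x_t$.

*Proof.* We prove the local statement. The function $r(t)=e^{-\psi_t}\bar r_{\delta,t}$ is nondecreasing and left-continuous. For some $\epsilon'>0$, inequality (5) holds on the centered ball of radius $r(t)+2\epsilon'$.

Use grids that contain every $T_j$. On a step inside $[T_{j-1},T_j]$, the flow preserves the ball of radius $r_j+\epsilon'$ and is nonexpansive there. Precompose $F_k$ with the projection onto this ball. The modified maps are globally nonexpansive and fix zero. Apply (22) on each $[0,T_j]$ at level $\delta/J$. A union bound gives

$$\mathbb P\big(\|y_k(\xi)\|>r(t_k)\text{ for some }k\big)\le\delta.\tag{23}$$

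Consider a path that leaves the tube. The function $g(t)=\|Y_t\|-r(t)$ is left-continuous, has only downward jumps, and satisfies $g(0)\le0$. There is thus a time $s$ with $g(s)>0$ and $g\le\epsilon'$ on $[0,s]$.

Up to time $s$, the projections leave the points $Y_{t_{k-1}}$ unchanged, so the error estimate of Lemma 1 still applies. For all sufficiently fine grids, the event in (23) therefore occurs at the last grid point not exceeding $s$. Fatou's lemma finishes the proof. ∎

For example, suppose that $c_t\equiv-\lambda<0$, that $M_t\preceq\bar mI$, and that $\sigma^2I$ is a white envelope. A uniform partition with step $\Delta t$ gives

$$\bar r_{\delta,t}\le e^{\lambda\Delta t}\,\sigma\sqrt{\frac{\bar m}{2\lambda}}\left(\bar\kappa(\sqrt n+1)+\sqrt{2\log\frac{T}{\delta\Delta t}}\right).\tag{24}$$

Thus the $\sqrt{\log T}$ dependence on the horizon known for Itô noise holds without any decay of temporal dependence.

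## V. Case Study

We evaluate the bounds for a planar velocity loop under wave forcing,

$$\dot X_t=u_t-X_t+A_tX_t-d(X_t,t)+w_t,\qquad X_t\in\mathbb R^2.$$

The matrix $A_t$ is skew-symmetric and describes a prescribed turning motion. The drag $d$ is Lipschitz and monotone in the velocity, meaning that $\langle d(x,t)-d(x',t),x-x'\rangle\ge0$. Its slope may be arbitrarily large, as for smoothed dry friction. Assumption 2 holds with $M=I$ and $c=-1$.

Consider two disturbances of bandwidth $\Omega$, each with independent coordinates. The first is Gaussian, with spectral density $\sigma^2$ on $[-\Omega,\Omega]$ and zero elsewhere. The second is a random-phase wave, with amplitude $2\sigma/\sqrt P$ at each frequency $2\pi j/P\le\Omega$, where $P\ge T$. Both have the white envelope $\sigma^2I$. Both also have analytic sample paths, so each is determined by its own past.

Take $\delta=10^{-4}$, $T=2.5$ and $\Delta t=0.05$. Formulas (18) and (24) give the following radii, rounded upward.

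| Disturbance | Single time | Entire trajectory |
|---|---|---|
| Gaussian | $4.04\,\sigma$ | $9.2\,\sigma$ |
| Random phase | $11.6\,\sigma$ | $19.1\,\sigma$ |

These values hold for every bandwidth, turning schedule and drag law of the stated form. If the nominal velocity stays in the safe set eroded by the trajectory radius, the disturbed system is safe with probability at least $99.99\%$.

For comparison, the pathwise contraction estimate bounds the deviation by $\int_0^te^{-(t-s)}\|w_s\|\,ds$. For the Gaussian disturbance, the mean of this integral is $(1-e^{-t})\sigma\sqrt{\Omega/2}$, which diverges with the bandwidth.

## VI. Conclusion

For systems that contract in a state-independent metric, sub-Gaussian linear statistics of an additive disturbance suffice for sub-Gaussian tubes around the nominal trajectory. Dependence in time costs only a universal factor on the term that is independent of the confidence level. For Gaussian disturbances with $n\ge2$, linear systems determine the worst mean-square deviation up to the factor $1-1/n$, and exactly when the disturbance lies in a hyperplane. Second moments alone give no comparison that is uniform in the dimension.

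We do not claim that the constant $6\sqrt2$ is optimal. State-dependent metrics are not treated, and coloured noise multiplied by a state-dependent gain is covered only when the product satisfies Assumption 1.
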